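\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Almost global stability of parallel generators]{Compositional Almost Global Stability\\of Well-Damped Like Generators on a Common Bus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generators that feed a common bus are expected to fall into step after a large disturbance. Caliskan and Tabuada proposed to certify this with one inequality per generator, in a first-principles model that uses no phasors. Convergence from every initial state is impossible, but one can still ask for convergence from almost every state.

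We prove such a result for any number of round-rotor, constant-field generators with common per-unit data and arbitrary ratings, connected by lossy lines to one bus. The machines must satisfy one explicit inequality, which asks for critical damping with a margin set by the series resistance. Then, for every balanced $RL$ load whose $R/L$ ratios are at least that of the generators, every trajectory converges to a steady state and almost every trajectory converges to the in-phase one. For a stable balanced $RLC$ load, the sign of one number decides almost global stability once the damping exceeds a threshold that is independent of the number of generators. The underlying theorem needs no load model: whatever lies behind the bus, the generators merge into at most two groups, provided the bus flux obeys an explicit bound, the voltage does not die out, and the plant respects an under-excitation limit on average. The proof replaces the energy by the logarithm of the distance between two rotors.
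\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

A power plant, a ship or a microgrid typically contains several generators of one design that deliver their power to the same bus. In normal operation their rotors turn in phase, and the units can be treated as a single machine. A fault, or the closing of a breaker at the wrong moment, may leave the rotors with arbitrary angles and speeds and the windings with currents that are far from sinusoidal. The transient stability problem asks whether the units then find their way back.

Caliskan and Tabuada \cite{CT} described what a satisfactory answer should look like. It should rest on the circuit equations rather than on phasors. It should keep the resistances, because they include the loads. It should be global. Finally, it should be \textit{compositional}: a test on each generator should suffice, however many generators there are. In this paper we meet these requirements for well-damped like generators on a common bus.

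\subsection{Direct Methods and Their Limitations}

Direct methods use an energy function as a Lyapunov function. They give global results for lossless phasor models \cite{SEO}, but there is no general energy function when transfer conductances are present \cite{Chiang}. Conditions for lossy phasor models, such as those of \cite{DB}, apply to strongly overdamped machines whose initial angles lie in an arc.

The method of \cite{CT} is to add the shifted Hamiltonians of the port-Hamiltonian models \cite{Fiaz} of all the components. This leads to the test $L^2|I^*|^2<4Dr$, where $I^*$ is the steady-state current, $L$ and $r$ are the stator inductance and resistance, and $D$ is the damping. The shift, however, is made in the frame of each rotor, so the reference voltage turns with that rotor and the angles between the machines drop out. See \cite{NW} and the correction to \cite{CT}. In fact, no test can give convergence from all initial states. Two equal generators with opposite rotors produce zero bus voltage and can stay in that state forever, whatever $D$, $r$ and the linear load may be. The most one can ask for is \textit{almost global} stability, which excepts a set of measure zero.

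For the first-principles model, almost global stability has been proved for one generator on an infinite bus \cite{NW,Barabanov}. Results for networks have been obtained with additional feedback \cite{AD,Jiang}. Two identical machines with resistive loads are studied in \cite{VW,KRP}. We know of no published almost global result for an arbitrary number of such machines that supply a load with no control other than droop.

\subsection{Synchronization of Identical Units}

Conditions that are independent of the load and of the number of units are known for inverters that emulate electronic oscillators \cite{Johnson}. They make all differences between the units decay from every initial state, which cannot happen for rotors.

The closest ideas come from first-order phase oscillators. A common sinusoidal forcing moves identical oscillators by M\"obius transformations. Watanabe and Strogatz \cite{WS} found the resulting constants of motion and a logarithmic Lyapunov function, see also \cite{MMS}. Engelbrecht and Mirollo \cite{EM} deduced that the attractors have at most one oscillator out of step. Inertia and stator dynamics destroy this integrable structure. With inertia and a phase lag, synchronization has been proved for restricted initial data \cite{HKL}, and lossy coupling can create asynchronous attractors \cite{Hellmann}. We take the logarithm from \cite{WS}, and we take the use of invariant cones above critical damping from work such as \cite{BM}.

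\subsection{A Logarithmic Balance for Transient Stability}

Our starting point is an exact balance for the logarithm of the distance between two rotors. Its supply rate is essentially a reactive power. Inertia and stator dynamics contribute terms that are bounded by a multiple of the squared bus flux. Since the balance involves only two machines, this multiple does not depend on the number of generators. It is small enough when
\begin{equation}
\nu:=\frac{4Mm^2}{LD^2}+\frac{16m^2}{rD}\le 1.\label{cond}
\end{equation}
Here $M$ is the inertia, $m$ is the flux due to the field current, and $r$ and $L$ now include the line to the bus. The first term alone equals one at critical damping.

For generators with common per-unit data on one bus we obtain four results.
\begin{enumerate}
\item Under \eqref{cond}, and in any surrounding network, a bound on the bus flux rules out persistent pole slipping between the units. If, in addition, the voltage does not die out and the plant respects a mean under-excitation limit, the units merge into at most two groups (Theorem~\ref{thm:plant}).
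\item Under \eqref{cond}, the in-phase steady state is almost globally asymptotically stable for every balanced $RL$ load whose $R/L$ ratios are at least $r/L$. The load may be arbitrarily heavy (Theorem~\ref{thm:RL}).
\item For a stable balanced $RLC$ load and large enough damping, uniformly in the number of units, one sign decides almost global stability (Theorem~\ref{thm:RLC}).
\item Suppose that $\nu\le1/4$ and that the series reactance is at least $r$. If an arbitrary device with short-circuit ratio at least four is added to the $RL$ load, then either the voltage dies out or at most two groups remain (Theorem~\ref{thm:NL}).
\end{enumerate}
Some bound on the inertia is necessary (Remark~\ref{rmk:inertia}). We do not prove synchronization between generators on different buses.

\section{Notations and Preliminaries}

We write $j=\sqrt{-1}$ and denote the conjugate of $z$ by $\bar z$. If $F(s)$ is a stable transfer function, $Fy$ is its response to the signal $y$. We denote by $\|y\|$ the $L^2$ norm of $y$ on $[t_0,t]$, where $t_0$ is fixed and $t$ varies. The letter $C$ denotes constants that may depend on the trajectory but not on $t$. By Young's inequality,
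\begin{equation}
\dot y=-\lambda(t)y+f,\quad \Re\lambda(t)\ge\lambda_0>0\quad\Longrightarrow\quad \|y\|\le\|f\|/\lambda_0+C.\label{gain}
\end{equation}
The same bound holds without $C$ for $\limsup|y|$, and for $\sup|y|$ if $y$ is bounded on $\mathbb R$.

\begin{lemma}\label{lem:cone}
Let $x$ and $E\ge0$ be real locally Lipschitz functions on $[t_0,\infty)$, and let $0<P<P'$. Suppose that, almost everywhere, $|\dot x|\le PE$, and $\dot E\le-P'E$ whenever $E\ge|x|$. Then either $|x|\le E=O(e^{-P't})$, or for all large $t$ we have $E\le|x|$ and $|x|\ge e^{-Pt}/C$. If the hypotheses hold on $\mathbb R$ and $E$ is bounded, then $E\le|x|$ on $\mathbb R$, and $x$ vanishes either identically or nowhere.
\end{lemma}

\begin{proof}
The function $E-|x|$ is nonincreasing where it is positive, so the inequality $E\le|x|$ persists. It implies $|\dot x|\le P|x|$. If it holds at some time with $x\neq0$, we get the second alternative. Otherwise $E\ge|x|$ at all times and we get the first. On $\mathbb R$, if $E>|x|$ at some time then this also holds at all earlier times, and $E$ is unbounded as $t\to-\infty$.
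\end{proof}

We use two standard facts about smooth flows.
\begin{itemize}
\item[(F1)] Let $\xi^*$ be a point of the limit set of a bounded trajectory. Suppose that near $\xi^*$ this limit set lies in an $n$-dimensional manifold of equilibria, and that the Jacobian at $\xi^*$ has exactly $n$ eigenvalues on the imaginary axis, counted with multiplicity. Then the trajectory converges to $\xi^*$ \cite{Aulbach}.
\item[(F2)] The initial states that converge to some equilibrium with an eigenvalue in $\Re s>0$ form a set of measure zero. The equilibria need not be isolated. This follows from the center-stable manifold theorem \cite{Shub} and a countable covering, as in \cite{PP}.
\end{itemize}

\section{Generators on a Common Bus}
\label{sec:plant}

In this section the bus voltage is an arbitrary locally bounded signal. It may be produced by any network, and it may depend on the generator currents in any way.

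\subsection{Generator Model}

We use the generator of \cite{CT}, with a round rotor, a constant field current and a constant applied torque. The damping coefficient includes the droop. There is no neutral connection, and the $RL$ line from each generator to the bus is absorbed into its stator.

\begin{assumption}\label{asm:like}
The $N\ge2$ generators are \textit{alike}: there are ratings $w_k>0$ with $\sum w_k=1$ such that generator $k$ has inertia $w_kM$, damping $w_kD$, torque $w_k\tau$, resistance $r/w_k$, inductance $L/w_k$ and field flux $m$. All these constants are positive.
\end{assumption}

The number $\nu$ is invariant under this scaling, so each generator can check \eqref{cond} from its own data. We represent three-phase quantities by complex space vectors in the stationary frame. Let $v$ be the bus voltage, $w_ki_k$ the current leaving generator $k$, $\theta_k$ its rotor angle and $z_k=e^{j\theta_k}$. Then
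\begin{equation}
\dot\theta_k=\omega_k,\qquad M\dot\omega_k=\tau-D\omega_k-m\Im(\bar z_ki_k),\qquad L\frac{di_k}{dt}=-ri_k+m\dot z_k-v.\label{model}
\end{equation}
These are the equations of \cite{CT} with $m=L_mI_f$, $L=L_{ss}$, $i=(-I_x+jI_y)z$ and $v=(V_x-jV_y)z$. The distance between two generators is
$$\ell_{kl}=|z_k-z_l|+|\omega_k-\omega_l|+|i_k-i_l|.$$

\subsection{Transformation to Flux Variables}

We set
$$a=\frac rL,\quad T=\frac MD,\quad \kappa=\frac{m^2}{LD},\quad \omega_s=\frac\tau D,\quad \mu=\kappa T,\quad \eps=\frac\kappa a .$$
Then $\nu=4\mu+16\eps$. We assume \eqref{cond}, so that $\eps<1/16$. Define the \textit{bus flux} $\varphi$ and the variables $\rho_k$ by
$$\dot\varphi=-a\varphi+\frac vm,\qquad i_k=\frac mL\big(z_k(1-\rho_k)-\varphi\big).$$
The choice of $\varphi(0)$ is immaterial. Note that $m\varphi/L$ is the current that $v$ would drive through the impedance $r+Ls$. Equations \eqref{model} become
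\begin{equation}
T\dot\omega_k=\omega_s-\omega_k+\kappa\Im\rho_k+\kappa\Im(\bar z_k\varphi),\qquad \dot\rho_k=a-(a+j\omega_k)\rho_k.\label{flux}
\end{equation}
In particular, $\limsup|\rho_k|\le1$.

Let $\rho^*(\omega)=a/(a+j\omega)$. Since $|d\rho^*/d\omega|\le1/a$, the equation $\omega_0=\omega_s+\kappa\Im\rho^*(\omega_0)$ has a unique solution, and it is positive. This is the speed of a short-circuited generator. With $\rho_0=\rho^*(\omega_0)$, $\hat\omega_k=\omega_k-\omega_0$ and $\hat\rho_k=\rho_k-\rho_0$, we have
$$T\dot{\hat\omega}_k=-\hat\omega_k+\kappa\Im\hat\rho_k+\kappa\Im(\bar z_k\varphi),\qquad \dot{\hat\rho}_k=-(a+j\omega_k)\hat\rho_k-j\rho_0\hat\omega_k.$$
Two applications of \eqref{gain} give
\begin{equation}
\|\hat\omega_k\|\le\frac{\kappa}{1-\eps}\|\varphi\|+C,\qquad \|\hat\rho_k\|\le\frac{|\rho_0|\,\eps}{1-\eps}\|\varphi\|+C,\label{single}
\end{equation}
and the corresponding bounds on upper limits.

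Our hypotheses involve the quantities
$$Z=\sum_kw_kz_k,\qquad S(t)=\int_0^t|\varphi|^2,\qquad B_k(t)=\int_0^t\Re(\bar z_k\varphi),\qquad B=\sum_kw_kB_k.$$

\begin{remark}\label{rmk:uel}
Consider a sinusoidal steady state of frequency $\omega$ in which the plant delivers the complex power $P_e+jQ_e$, and let $X=\omega L$. Then
$$\lim\frac BS=\Re\frac Z\varphi=1+\frac{2rP_e+(X-r^2/X)Q_e}{|v|^2}.$$
If $r$ is neglected, $B/S\ge\nu$ reads $Q_e\ge-(1-\nu)|v|^2/X$. This is the usual under-excitation limit, with margin $\nu$. The ratio $B/S$ extends it to arbitrary waveforms.
\end{remark}

\subsection{Two Generators}
\label{sec:pair}

Assume that
\begin{equation}
\limsup_{t\to\infty}|\varphi|<\Phi:=\frac{1+\eps}{\nu},\label{fluxbound}
\end{equation}
and consider times so large that $|\varphi|\le\Phi$ and $|\rho_k|\le1.05$ for all $k$. Fix two generators $k$ and $l$, and let $\av{\cdot}$ denote the arithmetic mean over the two. Put
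$$\delta=\theta_k-\theta_l,\quad x=\sin\frac\delta2,\quad c=\cos\frac\delta2,\quad \Delta=\rho_k-\rho_l,\quad \beta=\Re\big(e^{-j\av\theta}\varphi\big).$$
Subtracting the two copies of \eqref{flux}, we get
\begin{equation}
T\ddot\delta=-\dot\delta-2\kappa\beta x+\kappa\Im\Delta,\qquad \dot\Delta=-(a+j\av\omega)\Delta-j\av\rho\dot\delta.\label{pair}
\end{equation}

We apply Lemma~\ref{lem:cone} with
$$P=\frac{2\kappa}{\nu},\qquad E=\max\Big\{\frac{|\dot\delta|}{2P},\ \frac{\nu|\Delta|}{6\eps}\Big\}.$$
Clearly $|\dot x|\le PE$. Since $16\eps\le\nu\le1$, we have
\begin{equation}
TP=\frac12-\frac{8\eps}\nu\le\frac12-8\eps,\qquad P\le\frac a8.\label{P}
\end{equation}
Suppose that $E\ge|x|$. If the first entry attains the maximum, \eqref{pair} gives $T\dot E\le-(\frac12-2\eps)E$. If the second one does, it gives $\dot E\le-0.3\,aE$. By \eqref{P}, both rates exceed $P$, so the lemma applies.

In its first alternative we call $k$ and $l$ \textit{twins}. Twins satisfy $\ell_{kl}=O(e^{-Pt})$, so $\delta$ converges and $B_k-B_l$ is bounded. Two generators are twins exactly when $|z_k-z_l|=o(e^{-Pt})$, so this is an equivalence relation. In the second alternative $x$ is eventually nonzero, so $\delta$ stays in an interval of length $2\pi$, and $\ell_{kl}\le C|x|$.

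Suppose that $k$ and $l$ are not twins. For large $t$, the ratios $p=\dot\delta/(2x)$ and $q=\Delta/(2x)$ are bounded, and $|p|\le P$. We have $\dot x=cpx$, $\dot c=-x^2p$ and
\begin{equation}
T\dot p=-(1+Tcp)p-\kappa\beta+\kappa\Im q,\qquad \dot q=-(a+j\av\omega+cp)q-j\av\rho p.\label{pq}
\end{equation}
By \eqref{gain} and \eqref{P}, $(\frac12+8\eps)\|p\|\le\kappa(\|\varphi\|+\|q\|)+C$ and $\|q\|\le1.2\|p\|/a+C$. Hence
\begin{equation}
\|p\|\le2\kappa\|\varphi\|+C,\qquad\|q\|\le2.4\,\eps\|\varphi\|+C.\label{pqnorm}
\end{equation}
Let $A=a+j\omega_0$ and $R=pq+jc(\av{\hat\omega}q+\av{\hat\rho}p)$. Using $c^2+x^2=1$, we obtain from \eqref{pq}
$$T\frac{d(cp)}{dt}=-cp-Tp^2-\kappa c\beta+\kappa\Im(cq),\qquad \frac{d(cq)}{dt}=-Acq-j\rho_0\,cp-R.$$
We solve the second equation for $cq$ and substitute in the first. Note that $cp$ is the derivative of $\log|x|$, and that $c\beta=\frac12(\dot B_k+\dot B_l)$. Let $\gamma=1+\kappa\Re(\rho_0/A)$, which lies in $[1-\eps,1+\eps]$, and define
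$$V_{kl}=-\frac\gamma\kappa\log|x|-\frac T\kappa\,cp-\Im\frac{cq}{A}.$$
The result is the logarithmic balance
\begin{equation}
\frac{dV_{kl}}{dt}=\frac{\dot B_k+\dot B_l}{2}+\frac T\kappa\,p^2+\Im\frac RA.\label{balance}
\end{equation}

By \eqref{pqnorm}, the integral of $Tp^2/\kappa$ lies between $0$ and $4\mu(\|\varphi\|+C)^2$. By \eqref{single}, \eqref{pqnorm} and the Cauchy--Schwarz inequality, the integral of $|R/A|$ is at most
$$\eps^2\Big(4.8+\frac{2.4+2}{1-\eps}\Big)(\|\varphi\|+C)^2\le0.6\,\eps(\|\varphi\|+C)^2.$$
Now assume that $S(t)\to\infty$. We integrate \eqref{balance} and use $V_{kl}=-(\gamma/\kappa)\log|x|+O(1)$ and $|x|\le1$. For all large $t$, and every pair that are not twins, we get
\begin{align}
B_k+B_l&\ge-(8\mu+2\eps)S,\label{lower}\\
\frac\gamma\kappa\log|x|&\le-\frac{B_k+B_l}{2}+\eps S.\label{upper}
\end{align}

\subsection{Any Number of Generators}

Assume further that $\liminf B/S\ge\nu$. Choose one representative from each class of twins. At each time, call a representative with the largest $B_k$ the \textit{leader}, and denote this value by $B_{\max}$. Since $B_{\max}\ge B-C$, for large $t$ we have
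\begin{equation}
B\ge(4\mu+15\eps)S,\qquad B_{\max}\ge(4\mu+15\eps)S.\label{leader}
\end{equation}
Call a representative $k$ a \textit{straggler} at time $t$ if $B_{\max}+B_k<12\eps S$.

A straggler has $B_k<-(4\mu+3\eps)S$. By \eqref{lower}, there is at most one. If its class has total rating $w$, then $B\le(1-2w)B_{\max}+12\eps S+C$, and \eqref{leader} forces $w<1/2$. By \eqref{upper}, every other representative is within distance $Ce^{-4\kappa\eps S}$ of the leader. Twins are this close as well, because $S\le\Phi^2t+C$ and $4\kappa\eps\Phi^2\le P$.

It remains to see whether the straggler can change. Suppose that $\liminf S(t)/t>0$ and that $k$ is a straggler at a large time $t_1$. Let $l$ be another representative and put $\Lambda=B_{\max}-B_l$. By \eqref{lower},
$$\Lambda(t_1)<(8\mu+14\eps)S(t_1).$$
If $l$ later becomes a straggler, let $t_2\ge t_1$ be the infimum of the times at which this happens. By \eqref{leader},
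$$\Lambda(t_2)\ge2B_{\max}(t_2)-12\eps S(t_2)\ge(8\mu+18\eps)S(t_1).$$
On $[t_1,t_2]$, however, $l$ is close to the current leader, so that $\dot\Lambda\le Ce^{-4\kappa\eps S}$ almost everywhere. This function is integrable, so $\Lambda$ cannot increase by $4\eps S(t_1)$ when $t_1$ is large. We have proved the following result.

\begin{theorem}\label{thm:plant}
Let Assumption~\ref{asm:like} and \eqref{cond} hold. Consider any solution of \eqref{model} on $[0,\infty)$ whose bus flux satisfies \eqref{fluxbound}.
\begin{enumerate}
\item[(a)] All the angle differences $\theta_k-\theta_l$ are bounded.
\item[(b)] Suppose that $S\to\infty$ and $\liminf B/S\ge\nu$. Then at every large time the generators can be divided into a main group, with more than half of the total rating, and a second group, possibly empty, so that $\ell_{kl}\le Ce^{-4\kappa\eps S(t)}$ within each group.
\item[(c)] If moreover $\liminf S(t)/t>0$, the groups can be chosen independently of time, and the convergence within each group is exponential.
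\end{enumerate}
\end{theorem}

\begin{remark}
For two generators of equal rating, the second group is empty. In general it cannot be excluded for every trajectory, as the split steady states of Section~\ref{sec:eq} show. Since $v$ is arbitrary, the theorem can be applied separately to each plant of a network of any topology.
\end{remark}

\section{Stability Analysis of Islanded Multi-Machine Systems}

We now connect the bus to a load, which draws the total current $I=\sum w_ki_k$. The load may itself be a network of lines and consumers.

\subsection{Load Models}

A balanced linear load has a real rational admittance $Y(s)$. The weighted sum of the stator equations is $(r+Ls)I=msZ-v$. Therefore, up to an exponentially decaying term,
\begin{equation}
\varphi=FZ=HU,\qquad H(s)=\frac1{1+(r+Ls)Y(s)},\qquad F(s)=\frac{sH(s)}{s+a},\label{F}
\end{equation}
where $U=\sum w_kz_k(1-\rho_k)$.

\begin{assumption}\label{asm:RL}
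The load is a balanced network, of any topology, of resistors and series $RL$ branches. Every branch has a ratio of resistance to inductance of at least $a$. The open circuit is allowed.
\end{assumption}

By Foster's expansion in the variable $s+a$, we have $Y(s)=G+\sum c_n/(s+a_n)$ with $G,c_n\ge0$ and $a_n\ge a$. The function $1/H$ is at least $1$ for real $s\ge-a$. Unless it is constant, it maps the upper half-plane into itself, so its zeros are real and it has positive slope at each of them. Thus
\begin{equation}
H(s)=h_0+\sum_{n\ge1} h_n\frac{p_n}{s+p_n},\qquad h_n\ge0,\quad p_n>a,\quad\sum_{n\ge0}h_n=H(0)\le1.\label{H}
\end{equation}
In particular, $H$ has gain at most one in both $L^2$ and $L^\infty$, and $|F'|\le2/a$ on $\Re s\ge0$. For $\omega>0$, the argument of $(j\omega+a)/(j\omega)$ lies in $(-\pi/2,0)$, and $(j\omega+a)Y(j\omega)$ lies in the closed first quadrant. Hence $\Re(1/F(j\omega))\ge1$. It follows that
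\begin{equation}
\Re F(j\omega)\ge|F(j\omega)|^2\quad\text{for all }\omega,\qquad F(j\omega)\ne0\quad\text{for }\omega\ne0.\label{osp}
\end{equation}

These properties give the hypotheses of Theorem~\ref{thm:plant}. The currents are stable and proper responses to the bounded signals $z_k$, so all trajectories are bounded, with angles taken modulo $2\pi$. By \eqref{osp}, Parseval's identity and causality,
\begin{equation}
B\ge S-C.\label{BS}
\end{equation}
Next, let $\varphi_\infty=\limsup|\varphi|$. We use \eqref{H}, \eqref{single} and $|1-\rho_0|^2+|\rho_0|^2=1$ to get
$$\varphi_\infty\le\max_k\limsup|1-\rho_k|\le|1-\rho_0|+\frac{|\rho_0|\eps\varphi_\infty}{1-\eps}\le\Big(1+\frac{\eps^2\varphi_\infty^2}{(1-\eps)^2}\Big)^{1/2}.$$
Consequently
\begin{equation}
\limsup|\varphi|\le\max_k\limsup|1-\rho_k|\le1+\eps^2<\Phi.\label{sup}
\end{equation}

\subsection{Equilibria}
\label{sec:eq}

A \textit{steady state} is a solution with a common constant speed $\Omega$ and sinusoidal currents of that frequency. We identify states that differ by a common rotation, for instance by using the frame of the first rotor. Steady states then become equilibria. They are the solutions of
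$$R_k:=\Omega-\omega_s-\kappa\Im\rho^*(\Omega)-\kappa\Im\big(\bar z_kF(j\Omega)Z\big)=0,\qquad k=1,\dots,N.$$
The weighted sum of these equations is
\begin{equation}
R_+:=\Omega-\omega_s-\kappa\Im\rho^*(\Omega)-\kappa|Z|^2\Im F(j\Omega)=0.\label{Rplus}
\end{equation}
The last two terms together have modulus at most $3\eps|\Omega|$, so $\Omega>0$. If $Z\neq0$, the equations $R_k=0$ leave at most two values for $z_k$. There are therefore three kinds of steady states:
\begin{itemize}
\item \textit{in-phase} states, in which all the $z_k$ are equal;
\item \textit{split} states, in which they take exactly two values;
\item \textit{dark} states, in which they take at least three values, $Z=0$ and $\Omega=\omega_0$.
\end{itemize}

We linearize in the frame that rotates at speed $\Omega$ and eliminate the circuit variables, whose own dynamics is stable. By \eqref{flux} and \eqref{F}, the eigenvalues in $\Re s\ge0$ are, with multiplicity, the zeros of $\det\mathcal M(s)$, where
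$$\mathcal M(s)=g(s)1_N+\kappa\,\mathbf{diag}\big(\Re(\bar z_k\varphi)\big)-\kappa\,\mathcal C^T\mathcal F(s)\,\mathcal C\,W.$$
Here $1_N$ is the identity matrix, $W=\mathbf{diag}(w_k)$, and the columns of the $2\times N$ matrix $\mathcal C$ are the vectors $jz_k\in\mathbb R^2$. The matrix $\mathcal F(s)$ represents $F$ on $\mathbb R^2$ in the rotating frame. It is normal, with eigenvalues $F(s\pm j\Omega)$. Finally,
$$g(s)=s\big(Ts+1+\kappa n(s)\big),\qquad n(s)=\frac12\bigg(\frac{\rho^*(\Omega)}{s+a+j\Omega}+\frac{\overline{\rho^*(\Omega)}}{s+a-j\Omega}\bigg).$$
On $\Re s\ge0$ we have $|\kappa n|\le\eps$ and $|n'|\le1/a^2$. Identifying rotated states removes one zero eigenvalue.

\subsubsection*{The in-phase state}
With $|Z|=1$ we have $dR_+/d\Omega\ge1-3\eps$, so there is exactly one such state. Let $F_1(s)=\frac12(F(s+j\Omega)+F(s-j\Omega))$, so that $F_1(0)=\Re F(j\Omega)>0$. Then
\begin{equation}
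\det\mathcal M(s)=\big(g(s)+\kappa F_1(0)\big)^{N-1}\big(g(s)+\kappa F_1(0)-\kappa F_1(s)\big).\label{detsync}
\end{equation}
After division by $s$, each of the two expressions in parentheses has real part at least $1-3\eps$ on $\Re s\ge0$, $s\ne0$. The only zero is thus a simple one at the origin, and the state is exponentially stable.

\subsubsection*{Split states}
Fix a partition into two groups, and treat them as two generators with ratings $w_1$ and $w_2$. Let $d=w_1-w_2$ and $\delta=\theta_1-\theta_2\in(0,2\pi)$, so that $Z=e^{j\av\theta}(c+jdx)$. Write $F(j\Omega)=|F|e^{-j\alpha}$, where $0<|F|\le\cos\alpha$ by \eqref{osp}. Then
$$R_-:=R_1-R_2=2\kappa|F|\,x\,(c\cos\alpha+dx\sin\alpha).$$
For each $\Omega>0$ this has a unique zero $\delta(\Omega)$, at which
$$\frac{\partial R_-}{\partial\delta}=-\kappa|F|\cos\alpha<0,\qquad|Z|^2=\frac{d^2}{\cos^2\alpha+d^2\sin^2\alpha}.$$
Along this curve,
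$$\Big|\Im F\cdot\frac{\partial|Z|^2}{\partial\alpha}\Big|\le\frac{2d^2\sin^2\alpha\cos^2\alpha}{(\cos^2\alpha+d^2\sin^2\alpha)^2}\le\frac12.$$
At $s=j\Omega$ the terms of \eqref{H} lie in one quadrant, which gives $|H'/H|\le\sqrt2/a$ and $|d\alpha/d\Omega|\le(1+\sqrt2)/a$. The derivative of $R_+$ along the curve is therefore at least $1-5\eps>0$. Since $R_+$ runs from $-\omega_s$ to $+\infty$, each partition has exactly one split state.

For the two-generator system, $\mathcal M(0)(1,0)^T$ is the derivative of $(R_1,R_2)$ with respect to $\delta$. Also $\mathcal M(0)(1,1)^T=0$, and $\mathcal M'(0)(1,1)^T$ is the derivative of $(R_1,R_2)$ with respect to $\Omega$. Hence
$$\lim_{s\to0}\frac{\det\mathcal M(s)}s=\det\frac{\partial(R_1,R_2)}{\partial(\delta,\Omega)}=\frac{\partial R_-}{\partial\delta}\cdot\frac{d}{d\Omega}R_+(\delta(\Omega),\Omega)<0.$$
As $\det\mathcal M(s)>0$ for large real $s$, every split state has a positive eigenvalue.

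\subsubsection*{Dark states}
Here $\mathcal C$ has rank two, so in the frame rotating at $\omega_0$ the dark states form a manifold of equilibria of dimension $N-2$. The matrix $\Pi=\mathcal CW\mathcal C^T$ is positive definite with trace one, and
$$\det\mathcal M(s)=g(s)^{N-2}\det\big(g(s)1_2-\kappa\mathcal F(s)\Pi\big).$$
We claim that the last determinant has no zero on the imaginary axis. This is clear at $s=0$, where $\mathcal F$ is invertible. Suppose that $g\xi=\kappa\mathcal F\Pi\xi$ at some $s=j\sigma\ne0$, with $\xi\neq0$. Applying \eqref{osp} to the vector $\Pi\xi$ gives $\Re(g/\kappa)\,\bar\xi^{\,T}\Pi\xi\ge|g/\kappa|^2|\xi|^2$, and so $\Re(\kappa/g)\ge1$. But $n(0)$ is real, so $|\Im n(j\sigma)|\le|\sigma|/a^2$ and
\begin{equation}
\Re\frac\kappa{g(j\sigma)}=-\frac{\kappa\,(T+\kappa\Im n(j\sigma)/\sigma)}{|1+j\sigma T+\kappa n(j\sigma)|^2}\le\frac{\eps^2}{(1-\eps)^2}.\label{reg}
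\end{equation}
This proves the claim. Thus the Jacobian has exactly $N-2$ eigenvalues on the imaginary axis.

The same argument applies to $(1-\lambda)F+\lambda$ for $0\le\lambda\le1$, which also satisfies \eqref{osp}. The zeros in $\Re s>0$ stay bounded, so their number does not depend on $\lambda$. For $\lambda=1$ they are the points where $g(s)/\kappa$ is an eigenvalue of $\Pi$, and there is such a point on the positive real axis. Every dark state therefore has an eigenvalue in $\Re s>0$.

\subsection{Almost Global Stability}
\label{sec:ags}

Fix a trajectory and let $\mathcal L$ be its limit set, which is compact, connected and invariant. Through each point of $\mathcal L$ passes a solution that is bounded on $\mathbb R$. Along such a solution we take the bounded choice of $\varphi$. Then \eqref{F} is exact, $|\rho_k|\le1$, and the bounds \eqref{sup} hold at all times.

\subsubsection*{Case 1: $S$ is bounded}
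By \eqref{single}, $\varphi$ and all the $\hat\omega_k$ are square integrable. They vanish identically along the solutions in $\mathcal L$, so $\mathcal L$ consists of steady states with $\Omega=\omega_0$ and $Z=0$. If one of these is dark, the trajectory converges to it by (F1), applied in the frame rotating at $\omega_0$. Otherwise $\mathcal L$ is a connected subset of the finite set of split states, and again the trajectory converges.

\subsubsection*{Case 2: $S\to\infty$}
By \eqref{BS} and \eqref{sup}, Theorem~\ref{thm:plant}(b) applies. At each point of $\mathcal L$ the generators thus have at most two different states. Equal states remain equal in both time directions. Every solution in $\mathcal L$ is therefore a solution of a two-generator system, possibly with equal states. We show that its angle difference $\delta$ is monotone.

Let $\chi_{kn}$ be the bounded solution of $\dot\chi_{kn}=-(p_n+j\omega_k)\chi_{kn}+p_n(1-\rho_k)$, and put $f_k=h_0(1-\rho_k)+\sum_nh_n\chi_{kn}$. Then $|\chi_{kn}|$ and $|f_k|$ are at most $1+\eps^2$. By \eqref{F} and \eqref{H},
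$$\varphi=w_1z_1f_1+w_2z_2f_2.$$
We substitute this in \eqref{flux} and differentiate. With $y=|\dot\omega_1|+|\dot\omega_2|$, almost everywhere,
\begin{align*}
T\dot y&\le-y+\kappa\Big(|\dot\rho_1|+|\dot\rho_2|+2\max_k|\dot f_k|+|\dot\delta|\max_k|f_k|\Big),\\
\frac{d|\dot\rho_k|}{dt}&\le-a|\dot\rho_k|+y,\qquad\frac{d|\dot\chi_{kn}|}{dt}\le-p_n\big(|\dot\chi_{kn}|-|\dot\rho_k|\big)+(1+\eps^2)y.
\end{align*}
Define
$$E=\max_{k,n}\Big\{\frac y{2\kappa},\ \frac{|\dot\rho_k|}{2.4\,\eps},\ \frac{|\dot\chi_{kn}|}{5.2\,\eps}\Big\},$$
so that $|\ddot\delta|\le2\kappa E$. Where $E\ge|\dot\delta|$, the three inequalities show that $E$ decays at least at the rate
$$\frac{\frac12-7.6\,\eps-\frac12\eps^2}{T},\qquad\frac a6\qquad\text{or}\qquad\frac a7,$$
according to the entry that attains the maximum. All three rates exceed $2\kappa$, because $2\kappa T\le\frac12-8\eps$ and $2\kappa\le a/8$. By Lemma~\ref{lem:cone}, with $\dot\delta$ in the role of $x$, we have $E\le|\dot\delta|$ on $\mathbb R$, and $\dot\delta$ vanishes identically or nowhere.

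If $\dot\delta\equiv0$, then $E\equiv0$ and the solution is a steady state. Otherwise $\delta$ is strictly monotone. Lemma~\ref{lem:cone}, applied on $\mathbb R$ as in Section~\ref{sec:pair}, shows that $\sin(\delta/2)$ never vanishes, so we may take $0<\delta<2\pi$. As $t\to\pm\infty$, $\delta$ converges and $\dot\delta$ tends to zero, since $\ddot\delta$ is bounded. Hence $E\to0$, and the solution tends to steady states at both ends. These belong to $\mathcal L$ and have different values of $\delta$. The partition has only one split state, so one of them is the in-phase state.

If $\mathcal L$ contains the in-phase state, the trajectory converges to it, since that state is asymptotically stable. If not, $\mathcal L$ consists of split states, and being connected it is a single one. Combining the two cases with Section~\ref{sec:eq} and (F2), we arrive at our main result.

\begin{theorem}\label{thm:RL}
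Consider any number of generators that satisfy Assumption~\ref{asm:like} and supply, through a common bus, a load that satisfies Assumption~\ref{asm:RL}. If
$$\frac{4Mm^2}{LD^2}+\frac{16m^2}{rD}\le1,$$
then, modulo a common rotation, every trajectory converges to a steady state. The in-phase steady state is unique and locally exponentially stable, and it attracts all initial angles, speeds and currents outside a set of measure zero.
\end{theorem}

\begin{remark}\label{rmk:inertia}
The inertia cannot be left unrestricted. Fix all the data except $M$, with $\eps<1/16$ and $\Im F(j\omega_0)\ne0$. The in-phase speed $\Omega$ then differs from $\omega_0$. Take two generators with ratings $1-w$ and $w$. For $w=0$, the first has an exponentially stable steady state for every $M$, by the last factor in \eqref{detsync}, and it drives the second with a sinusoidal flux.

Consider the return map of $(\omega_2,\rho_2)$ over one turn of $\delta$, near $(\omega_0,\rho_0)$. For $1/T=0$ it fixes $\omega_2$ and contracts $\rho_2$ to $\rho^*(\omega_2)$. On this curve of fixed points the sinusoidal torque averages to zero, and the increment of $\omega_2$ is
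$$\frac{2\pi}{T|\omega_2-\Omega|}\big(\omega_s-\omega_2+\kappa\Im\rho^*(\omega_2)\big)+O(T^{-2}).$$
The bracket has a simple zero with negative slope at $\omega_0$. By the implicit function theorem, there is an exponentially stable fixed point for large $M$. It persists for small $w>0$, and then an open set of initial states slips poles forever. This is the mechanism behind the solitary states of phasor models \cite{Hellmann}.
\end{remark}

\subsection{Loads with Capacitors}

Now let the load be any balanced passive $RLC$ network that forms an asymptotically stable circuit with the impedance $r+Ls$. Then $F$ is stable and proper, but \eqref{H} and \eqref{osp} may fail. We fix the load and $M,m,r,L,\omega_s$, and we let $D$ grow with $\tau=D\omega_s$, so that $\kappa$, $T$ and $\nu$ tend to zero. Suppose that $\Re F(j\omega_s)>0$. Assumption~\ref{asm:RL} was used in three places, which we now revisit. The constants in the $O(\cdot)$ terms depend only on the fixed data.

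\textit{Hypotheses of Theorem~\ref{thm:plant}.} Since $|Z|\le1$, we have $\limsup|\varphi|=O(1)$, so \eqref{fluxbound} holds for large $D$. Choose a realization $F(s)=f_\infty+\mathbf c^T(s-\mathcal A)^{-1}\mathbf b$ with $\mathcal A+\mathcal A^T<0$, and put
$$\dot\chi_k=(\mathcal A-j\omega_k)\chi_k+\mathbf b,\qquad f_k=f_\infty+\mathbf c^T\chi_k.$$
Then $\varphi=\sum w_kz_kf_k$ up to a decaying term. As for $\hat\rho_k$, we find $\|f_k-F(j\omega_0)\|\le O(1)\|\hat\omega_k\|+C$. By \eqref{single}, $\|\varphi-F(j\omega_0)Z\|\le O(\kappa)\|\varphi\|+C$. If $S\to\infty$, this gives $\liminf B/S\ge\Re(1/F(j\omega_s))-O(\kappa)$, which exceeds $\nu$ for large $D$.

\textit{Equilibria.} By \eqref{Rplus}, all steady speeds are $\omega_s+O(\kappa)$. On a fixed interval around $\omega_s$, $\Re F(j\Omega)$ is bounded away from zero. There, both derivatives of $R_+$ used in Section~\ref{sec:eq} are $1+O(\kappa)$, uniformly in $d$. Also $F'=O(1)$ on $\Re s\ge0$. The conclusions on in-phase and split states follow as before. For dark states, the zeros in $\Re s\ge0$ satisfy $|s|=O(\kappa)$ throughout the homotopy. At the corresponding points $s\pm j\omega_0$, each function $F_\lambda=(1-\lambda)F+\lambda$ satisfies $\Re F_\lambda\ge c_0|F_\lambda|^2>0$, with a fixed $c_0>0$. A zero at $j\sigma\ne0$ would give $\Re(\kappa/g)\ge c_0$, which contradicts \eqref{reg} for large $D$.

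\textit{Monotonicity of $\delta$.} Use the new $\chi_k$ and $f_k$, which are $O(1)$, and take
$$P=K_1\kappa,\qquad E=\max_k\Big\{\frac yP,\ \frac{|\dot\rho_k|}{K_2P},\ \frac{|\dot\chi_k|}{K_2P}\Big\}.$$
We have $\ddot\chi_k=(\mathcal A-j\omega_k)\dot\chi_k-j\dot\omega_k\chi_k$. For a large fixed $K_2$, the last two entries therefore decay at a fixed positive rate when they attain the maximum. Where $E\ge|\dot\delta|$, the rate for the first entry is $(1-O(1/K_1)-O(K_2\kappa))/T$. For a large fixed $K_1$ and large $D$, all the rates exceed $P$.

The rest of Section~\ref{sec:ags} is unchanged. If instead $\Re F(j\omega_s)<0$, then $F_1(0)<0$ for large $D$, and the first factor in \eqref{detsync} has a positive zero. We have obtained the following criterion.

\begin{theorem}\label{thm:RLC}
Fix $M,m,r,L,\omega_s$ and a balanced passive $RLC$ load that forms an asymptotically stable circuit with $r+Ls$. There is a $D_0$, independent of $N$ and of the ratings, such that the following holds under Assumption~\ref{asm:like} for all $D\ge D_0$, with $\tau=D\omega_s$. If $\Re F(j\omega_s)>0$, all the conclusions of Theorem~\ref{thm:RL} hold. If $\Re F(j\omega_s)<0$, the in-phase steady state is unstable and attracts only a set of measure zero.
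\end{theorem}

\subsection{Nonlinear Loads}

As noted in \cite{CT}, electronic loads have no agreed model. We therefore place next to the load of Assumption~\ref{asm:RL} a device about which we assume only that its current satisfies
\begin{equation}
|I_d(t)|\le\frac m{4L}|\varphi(t)|.\label{scr}
\end{equation}
For sinusoids, this says that its short-circuit ratio is at least four. The device may be nonlinear, unbalanced, time-varying or active. Suppose that $\nu\le1/4$, so that $\eps<1/64$, and that $\omega_0L\ge r$, so that $|1-\rho_0|\ge1/\sqrt2$.

Let $\eta=LI_d/m$. Up to decaying terms, $\varphi=HU-H\eta=FZ-H\eta$. By \eqref{H} and \eqref{scr}, $\varphi$ is bounded, and $\varphi_\infty\le1+\eps\varphi_\infty/(1-\eps)+\varphi_\infty/4$. Hence $\varphi_\infty<2<\Phi$. Since $U=(1-\rho_0)Z-\sum w_kz_k\hat\rho_k$, we also have
$$\big|\,\|FZ\|-\|\varphi\|\,\big|\le\tfrac14\|\varphi\|+C,\qquad\|HZ\|\le\sqrt2\,\big(\|FZ\|+\tfrac1{63}\|\varphi\|\big)+C.$$
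Parseval's identity, applied to the signals truncated at time $t$, and \eqref{osp} give
$$B\ge\|FZ\|^2-(\|HZ\|+C)\|\eta\|-C.$$
If $S\to\infty$, these inequalities yield
$$\liminf\frac BS\ge\frac9{16}-\frac{\sqrt2}4\Big(\frac34+\frac1{63}\Big)>\frac14,$$
and Theorem~\ref{thm:plant}(b) applies.

The main group has more than half of the rating, and there are finitely many possible groups, so $\liminf|Z|>0$. The stable filter $(H(s)-H(j\omega_0))/(s-j\omega_0)$ maps $\dot Z-j\omega_0Z=j\sum w_k\hat\omega_kz_k$ to $HZ-H(j\omega_0)Z$, up to a decaying term. With \eqref{single} and the bound on $\|HZ\|$, this gives $\|Z\|\le C\|\varphi\|+C$. Thus $S$ grows linearly, and Theorem~\ref{thm:plant}(c) gives our last result.

\begin{theorem}\label{thm:NL}
Let Assumption~\ref{asm:like} hold with $\nu\le1/4$ and $\omega_0L\ge r$. Let the bus supply a load that satisfies Assumption~\ref{asm:RL}, in parallel with any device that satisfies \eqref{scr}. Then along every solution defined on $[0,\infty)$, either $\int_0^\infty|\varphi|^2<\infty$, or the generators merge exponentially into at most two fixed groups, one of which has more than half of the total rating.
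\end{theorem}

\section{Example}

Let $\varrho$ be the per-unit droop, $t_H$ the inertia constant in seconds, and $r_{\rm pu}$ and $x_{\rm pu}$ the series resistance and reactance, on the base voltage $m\omega_s$. Then \eqref{cond} reads
$$\nu=\frac{8\,t_H\,\omega_s\,\varrho^2}{x_{\rm pu}}+\frac{16\,\varrho}{r_{\rm pu}}\le1.$$
Consider $50$ Hz inverters that emulate the generator \eqref{model}, with $\varrho=0.005$, $t_H=3.5$~s, $x_{\rm pu}=0.5$ and $r_{\rm pu}=0.16$. The resistance may be virtual, or provided by a series compensator as proposed in \cite{CT}. We find $\nu\approx0.44+0.50=0.94$. By Theorem~\ref{thm:RL}, any number of these units, of any ratings, synchronize from almost every initial state, including states with the rotors turning backwards. This holds for every balanced resistive load and, more generally, for every balanced $RL$ network whose branches have $R/X\ge0.32$. Conventional turbo-generators, with $5\%$ droop and very small resistance, do not satisfy \eqref{cond}.

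\section{Conclusion and Future Work}

For like generators on a common bus, one inequality on the data of a single machine gives almost global stability of the first-principles model, for any number of machines and for all the $RL$ loads of Assumption~\ref{asm:RL}. The quantity that makes the analysis compositional is the logarithmic balance \eqref{balance}. It holds for arbitrary waveforms within the flux bound, and so it also gives information about nonlinear loads and about plants inside larger networks.

The constants in \eqref{cond} are unlikely to be optimal, and the exact limit on the inertia remains open. By exponential stability, convergence from a given compact subset of the basin survives small differences between the machines, but we have no tolerance that is uniform in $N$. It would also be valuable to include field and damper winding dynamics, which supply much of the damping of conventional generators.

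\end{document}
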